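\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\KK}{\mathcal K}
\newcommand{\DRE}{\varphi_{\gamma}^{\mathrm{DR}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Linear convergence of Douglas-Rachford splitting\\ for two nonsmooth weakly convex functions}
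\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove global convergence and linear rates for the Douglas-Rachford method with a constant stepsize when both terms of the objective are weakly convex and neither is differentiable. This extends a theorem of Atenas, in which one term has a Lipschitz gradient. We replace smoothness by a stability property of the subdifferential sum rule. The Douglas-Rachford envelope is then no longer monotone, but its reflection through a Moreau envelope of the objective is. The stepsize bound is explicit, and its dependence on weak convexity is optimal up to an absolute factor. As a consequence, the method with small constant stepsizes converges linearly for almost every translation and linear perturbation of a weakly convex problem with one finite-valued term, provided the level sets are bounded. No semialgebraic structure is needed, and nonsmooth minimization over compact manifolds is also covered. An example shows that the stability property cannot be omitted.
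\end{abstract}

\section{Introduction and motivation}

Splitting methods minimize a sum of functions by treating one term at a time. They are most useful when several terms are nonsmooth, so that gradient steps are not available. We consider the problem
\begin{equation}\label{problem}
\min_{x\in\R^d}\ \varphi(x)=f(x)+g(x),
\end{equation}
with $f,g:\R^d\to\R\cup\{+\infty\}$ proper and lower semicontinuous (lsc). For a stepsize $\gamma>0$, a relaxation parameter $\lambda\in(0,2)$ and $z^0\in\R^d$, the Douglas-Rachford (DR) method is
\begin{equation}\label{DR}
x^k\in\prox_{\gamma f}(z^k),\qquad y^k\in\prox_{\gamma g}(2x^k-z^k),\qquad z^{k+1}=z^k+\lambda(y^k-x^k).
\end{equation}

For convex problems, the theory of \eqref{DR} needs no differentiability \cite{LM,EB}. For nonconvex problems, the global theory of Li and Pong \cite{LP} and of Themelis and Patrinos \cite{TP} assumes that $\nabla f$ is Lipschitz continuous. This assumption makes the Douglas-Rachford envelope (DRE) of \cite{PSB} decrease along the iterates. On that basis, Atenas \cite[Theorem 4.8]{A} proved the following. Let $\nabla f$ be $L_f$-Lipschitz, let $g$ be weakly convex, and suppose that $\varphi$ has a minimizer, satisfies a subdifferential error bound, and has properly separated isocost surfaces. If $\gamma<(2-\lambda)/(2L_f)$, then every bounded DR sequence converges linearly, and so do the function values.

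Less is known when both terms are nonsmooth. Global results hold if strong convexity of one term compensates for the other \cite{GHY,DP}, or under semimonotonicity conditions \cite{EPLP}. Local results, which require a starting point near a solution, include \cite{Phan,LTT} and, for the related method ADMM, \cite{XYL}. The closest global result is the recent one of Atenas and Solodov \cite{AS}. For locally Lipschitz, Clarke regular functions, they show that bounded iterates accumulate at stationary points when the stepsizes tend to zero. Their class of functions is not restricted to weakly convex ones, but their result gives neither a constant stepsize nor a linear rate.

Our purpose is to remove smoothness from \cite[Theorem 4.8]{A} while keeping both the constant stepsize and the linear rate. We assume instead that the sum rule is \emph{stable}: a subgradient of $f$ at $x$ plus a subgradient of $g$ at a nearby point $y$ is close to a subgradient of $\varphi$ at a nearby point (Definition~\ref{def:S}). The error bound is taken in primal-dual form. When $f$ is smooth, stability is automatic and the error bound of \cite{A} implies ours on bounded sets. The main result is Theorem~\ref{thm:rate}.

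The second part of our contribution shows that these hypotheses hold widely. Under the error bound, it is enough that the multipliers be Lipschitz continuous on the critical set (Proposition~\ref{prop:mult}). For \emph{every} pair of weakly convex functions with $f$ finite-valued, all the hypotheses hold on bounded sets after almost every translation and linear perturbation of $f$ (Theorem~\ref{thm:generic}). This extends to nonconvex constraints such as spheres and Stiefel manifolds (Corollary~\ref{cor:manifold}).

The proof uses a merit function of the form ``twice a Moreau envelope minus the DRE''. The idea of combining an augmented Lagrangian with a Moreau envelope, and of controlling their discrepancy by a perturbation bound, is due to Zhang and Luo \cite{ZL}. They used a different combination, for a smoothed augmented Lagrangian method with a smooth objective and polyhedral constraints. The passage from descent to a linear rate follows Luo and Tseng \cite{LT}, as it does in \cite{A}.

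Section~\ref{s:background} collects background material. Section~\ref{s:envelope} introduces the stable sum rule and the merit function, and Section~\ref{s:convergence} contains the convergence analysis. Applications and counterexamples are in Section~\ref{s:applications}, and Section~\ref{s:final} concludes.

\section{Background material}\label{s:background}

\subsection{Notation and basic definitions}

We use the Euclidean norm, write $\partial$ for the limiting subdifferential \cite{RW}, and write $\delta_S$ for the indicator function of a set $S$. A point $x$ is critical for $\varphi$ if $0\in\partial\varphi(x)$. A function is $L$-smooth if it has an $L$-Lipschitz gradient.

A proper lsc function $h$ is $\sigma$-weakly convex if $h+\frac\sigma2\|\cdot\|^2$ is convex. In that case $\partial h$ has closed graph, and $u\in\partial h(x)$ if and only if
\begin{equation}\label{subgrad}
h(x')\ge h(x)+\ip{u}{x'-x}-\tfrac\sigma2\|x'-x\|^2\qquad\text{for all }x'.
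\end{equation}
Adding two such inequalities gives
\begin{equation}\label{hypo}
\ip{u-u'}{x-x'}\ge-\sigma\|x-x'\|^2\qquad\text{for }u\in\partial h(x),\ u'\in\partial h(x').
\end{equation}
If $h$ is also finite-valued, then $h$ is continuous, and $\partial h$ is nonempty-valued and bounded on bounded sets.

\emph{Unless stated otherwise, $f$ and $g$ are proper, lsc and $\rho$-weakly convex, and $\dom f\cap\dom g\neq\varnothing$.} Then $\varphi$ is $2\rho$-weakly convex and $\partial f+\partial g\subseteq\partial\varphi$. Equality holds if $f$ is finite-valued, by the sum rule of convex analysis.

A \emph{tuple over} a set $\Omega\subseteq\R^d$ is a quadruple $(x,u,y,v)$ with $x,y\in\Omega$, $u\in\partial f(x)$ and $v\in\partial g(y)$. Its \emph{residual} is $\|x-y\|+\|u+v\|$. The set of primal-dual solutions is the closed set
\[
\KK=\{(x,u): u\in\partial f(x),\ -u\in\partial g(x)\}.
\]
If $(x,u)\in\KK$, then $x$ is critical for $\varphi$, and we call $u$ a multiplier at $x$.

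\subsection{Proximal operator and Moreau envelope}

For $t>0$, the Moreau envelope of $h$ is $e_th(a)=\inf_p\{h(p)+\frac1{2t}\|p-a\|^2\}$, and $\prox_{th}(a)$ is the set of minimizers. If $h$ is $\sigma$-weakly convex and $t\sigma<1$, then $e_th$ is finite and continuous \cite[Theorem 1.25]{RW}. We also need the following standard facts.

\begin{lemma}\label{lem:prox}
Let $h$ be proper, lsc and $\sigma$-weakly convex, and let $t\sigma<1$. Then $\prox_{th}$ is single-valued, and $p=\prox_{th}(a)$ if and only if $(a-p)/t\in\partial h(p)$. The maps $\prox_{th}$ and $2\prox_{th}-I$ are Lipschitz with constants $\frac1{1-t\sigma}$ and $\frac{1+t\sigma}{1-t\sigma}$, respectively.
\end{lemma}

\begin{proof}
The subproblem is strongly convex, which gives the first claim. Let $\Delta a$ be the difference of two arguments and $\Delta p$ that of their images. By \eqref{hypo}, $\ip{\Delta a}{\Delta p}\ge(1-t\sigma)\|\Delta p\|^2$. This gives the first constant. It also gives $\|2\Delta p-\Delta a\|^2\le\|\Delta a\|^2+4t\sigma\|\Delta p\|^2$, and hence the second.
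\end{proof}

\section{A stable sum rule and a reflected envelope}\label{s:envelope}

In this section we first state the condition that replaces smoothness. We then define the merit function and prove its basic properties.

\subsection{Stability of the sum rule}

The DR method produces subgradients of $f$ and $g$ at two different points. The next definition asks that their sum still carry information about $\varphi$.

\begin{definition}\label{def:S}
The sum rule is \emph{stable on $\Omega$}, with constants $K,L\ge0$, if for every tuple $(x,u,y,v)$ over $\Omega$ there exist $w\in\R^d$ and $q\in\partial\varphi(w)$ such that
\begin{equation}\label{S}
\|w-y\|\le K\|x-y\|,\qquad \|q-(u+v)\|\le L\|x-y\|+\tfrac1{16}\|u+v\|.
\end{equation}
\end{definition}

Here are two elementary cases, in which the term $\frac1{16}\|u+v\|$ is not needed. The second shows that multipliers need not be unique. That term will be used in Proposition~\ref{prop:mult}, which treats functions with no special structure.

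\begin{proposition}\label{prop:basic}
The sum rule is stable on $\R^d$ in each of the following cases.
\begin{itemize}
\item[(i)] $f$ is $L$-smooth (with $K=0$), or $g$ is $L$-smooth (with $K=1$).
\item[(ii)] $f=f_0+f_1$ and $g=g_0+g_1$, where $f_0,g_0$ are convex piecewise linear-quadratic and $f_1,g_1$ have Lipschitz gradients.
\end{itemize}
\end{proposition}

\begin{proof}
For (i), take $(w,q)=(y,\nabla f(y)+v)$ or $(w,q)=(x,u+\nabla g(x))$.

For (ii), define on the convex set $(\dom f_0-\dom g_0)\times\R^d$ the single-valued map
\[
Y(b,s)=\argmin_p\{f_0(p+b)+g_0(p)+\tfrac12\|p-s\|^2\}.
\]
Convex piecewise linear-quadratic functions obey the exact sum rule, and the graphs of their subdifferentials are finite unions of polyhedra \cite[10.22 and 12.30]{RW}. So the graph of $Y$ is a finite union of polyhedra. A single-valued map with such a graph and a convex domain is Lipschitz \cite[Section 3D]{DRbook}, say with constant $K$.

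Given a tuple, let $r_0=u+v-\nabla f_1(x)-\nabla g_1(y)$ and $s=y+r_0$. Then $y=Y(x-y,s)$, so $w=Y(0,s)$ satisfies $\|w-y\|\le K\|x-y\|$. The vector $q=s-w+\nabla f_1(w)+\nabla g_1(w)$ lies in $\partial\varphi(w)$, and
\[
q-(u+v)=(y-w)+(\nabla f_1(w)-\nabla f_1(x))+(\nabla g_1(w)-\nabla g_1(y))
\]
has norm at most a fixed multiple of $\|x-y\|$.
\end{proof}

\subsection{Moreau-type envelopes without smoothness}

Fix $K,L\ge0$ and $\lambda\in(0,2)$. With the convention $1/0=+\infty$, we consider stepsizes
\begin{equation}\label{step}
0<\gamma\le\min\left\{\frac1{16L},\ \frac{2-\lambda}{3000\,\rho\,(K+1)^2}\right\}.
\end{equation}
The numerical constants have not been optimized. Set
\[
\tau=16(K+1)\gamma,\qquad B=150(K+1)^2,\qquad \kappa=1+\frac\lambda2+\frac B{2-\lambda}.
\]
Then $\gamma\rho\le1/1500$ and $2\rho\tau\le1/16$.

To each $z\in\R^d$ we associate $x=\prox_{\gamma f}(z)$, $y=\prox_{\gamma g}(2x-z)$ and
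\[
u=\frac{z-x}\gamma\in\partial f(x),\qquad v=\frac{2x-z-y}\gamma\in\partial g(y),\qquad r=u+v=\frac{x-y}\gamma .
\]
For $z=z^k$ these vectors carry the superscript $k$. The usual formula for the DRE, with $u$ in place of $\nabla f(x)$, reads
\begin{equation}\label{DRE}
\DRE(z)=f(x)+g(y)-\gamma\ip ur+\frac\gamma2\|r\|^2 .
\end{equation}
If $f$ is nonsmooth, $\DRE$ may increase along the iterates (Example~\ref{ex:primal}). We therefore introduce
\begin{equation}\label{H}
H(z)=\min_{p\in\R^d}\Big\{\varphi(p)+\ip r{y-p}+\frac1{2\tau}\|y-p\|^2\Big\}=e_\tau\varphi(y+\tau r)-\frac\tau2\|r\|^2
\end{equation}
and the \emph{reflected envelope}
\begin{equation}\label{Phi}
\Phi(z)=2H(z)-\DRE(z)+\kappa\gamma\|r\|^2 .
\end{equation}
It is used only in the analysis. We write $p=\prox_{\tau\varphi}(y+\tau r)$ for the minimizer in \eqref{H}, and $\omega=(y-p)/\tau$. Thus
\begin{equation}\label{Hp}
H(z)=\varphi(p)+\tau\ip r\omega+\frac\tau2\|\omega\|^2 .
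\end{equation}

\begin{lemma}\label{lem:env}
Let $\gamma$ satisfy \eqref{step}. For every $z\in\R^d$ the following hold.
\begin{itemize}
\item[(i)] $\DRE(z)\le H(z)+\gamma\|r\|^2$.
\item[(ii)] $\Phi(z)\ge\varphi(p)+\frac1{4\tau}\|y-p\|^2+\tau\|r\|^2\ge e_{2\tau}\varphi(y)$.
\item[(iii)] If the sum rule is stable on $\Omega$ with constants $K,L$, and $x,y\in\Omega$, then $\|\omega\|\le\frac15\|r\|$.
\end{itemize}
\end{lemma}

\begin{proof}
Apply \eqref{subgrad} to $f$ at $x$ and to $g$ at $y$. Since $\|p-x\|^2\le2\|p-y\|^2+2\gamma^2\|r\|^2$, we get
\[
\varphi(p)\ge f(x)+g(y)-\gamma\ip ur+\ip r{p-y}-\tfrac{3\rho}2\|p-y\|^2-\rho\gamma^2\|r\|^2 .
\]
Insert this in \eqref{H}. As $3\rho\tau\le1$ and $\gamma\rho\le\frac12$, item (i) follows.

By (i), $\Phi(z)\ge H(z)+(\kappa-1)\gamma\|r\|^2$, and $(\kappa-1)\gamma\ge B\gamma/2\ge2\tau$. By \eqref{Hp} and Young's inequality, $H(z)\ge\varphi(p)+\frac\tau4\|\omega\|^2-\tau\|r\|^2$. This proves (ii).

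For (iii), take $(w,q)$ from \eqref{S}, so that $w=\prox_{\tau\varphi}(w+\tau q)$. With $R=2\prox_{\tau\varphi}-I$, we have
\[
2\tau\omega=R(w+\tau q)-R(y+\tau r)+(y-w)-\tau(r-q).
\]
Lemma~\ref{lem:prox} with $\sigma=2\rho$, together with $\|x-y\|=\gamma\|r\|$, gives
\[
\|\omega\|\le\frac{\|y-w\|/\tau+\|r-q\|}{1-2\rho\tau}\le\frac{16}{15}\Big(\frac{K\gamma}\tau+\gamma L+\frac1{16}\Big)\|r\|\le\frac15\|r\|.\qedhere
\]
\end{proof}

\section{Convergence through the reflected envelope}\label{s:convergence}

\subsection{Nonsmooth Douglas-Rachford splitting as a descent method}

We bound the increment of $H$ from above and the increment of $\DRE$ from \emph{below}. The leading terms that contain the displacement of $y$ then cancel in $2H-\DRE$. What remains is a decrease of $\lambda\gamma\|r\|^2$, up to errors that can be absorbed.

\begin{proposition}[Descent property]\label{prop:descent}
Suppose the sum rule is stable on $\Omega$ with constants $K,L$, and let $\gamma$ satisfy \eqref{step}. Let $z$ be such that $x,y\in\Omega$, and let $z^+=z+\lambda(y-x)$. Then
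\begin{equation}\label{descent}
\Phi(z^+)\le\Phi(z)-\frac{\lambda\gamma}8\|r\|^2 .
\end{equation}
\end{proposition}

\begin{proof}
A superscript $+$ marks the quantities associated with $z^+$, and $\Delta$ denotes increments. For instance, $\Delta r=r^+-r$. Put
\[
A=\lambda\gamma\|r\|^2,\qquad D=\|\Delta x\|^2+\|\Delta y\|^2,\qquad J=\|r^+\|^2-\|r\|^2 .
\]
From $x=y+\gamma r$, $z=x+\gamma u$ and $\Delta z=-\lambda\gamma r$, we obtain
\begin{equation}\label{incr}
\Delta x=\Delta y+\gamma\Delta r,\qquad -\gamma\Delta u=\lambda\gamma r+\Delta y+\gamma\Delta r .
\end{equation}
We shall also use $2\ip r{\Delta r}=J-\|\Delta r\|^2$ and $2\ip{r^+}{\Delta r}=J+\|\Delta r\|^2$. By Lemma~\ref{lem:prox}, both $x$ and $y$ are Lipschitz functions of $z$ with constant $(1+\gamma\rho)/(1-\gamma\rho)^2\le1.01$. Hence
\begin{equation}\label{lip}
\|\Delta y\|\le1.01\,\lambda\gamma\|r\|,\qquad D\le2.05\,\lambda\gamma A .
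\end{equation}

\emph{Step 1: the residual.} By \eqref{hypo} and \eqref{incr},
\[
-\rho D\le\ip{\Delta u}{\Delta x}+\ip{\Delta v}{\Delta y}=\ip{\Delta r}{\Delta y+\gamma\Delta u}=-\gamma\ip{\Delta r}{\lambda r+\Delta r}.
\]
Together with \eqref{lip}, this gives
\begin{equation}\label{res}
\lambda J+(2-\lambda)\|\Delta r\|^2\le\frac{2\rho D}\gamma\le4.1\,\lambda\rho A .
\end{equation}

\emph{Step 2: the DRE.} Apply \eqref{subgrad} to $f$ at $x$ and to $g$ at $y$, and then use \eqref{incr}:
\begin{align*}
\Delta\DRE&\ge\ip u{\Delta x}+\ip v{\Delta y}-\gamma\ip u{\Delta r}-\gamma\ip{\Delta u}{r^+}+\tfrac\gamma2J-\tfrac\rho2D\\
&=\ip r{\Delta y}+\ip{\lambda\gamma r+\Delta y+\gamma\Delta r}{r^+}+\tfrac\gamma2J-\tfrac\rho2D\\
&=\ip{r+r^+}{\Delta y}+A+\big(1+\tfrac\lambda2\big)\gamma J+\tfrac{1-\lambda}2\gamma\|\Delta r\|^2-\tfrac\rho2D .
\end{align*}

\emph{Step 3: the Moreau envelope.} Use the old minimizer $p$ as a trial point for $H(z^+)$. Since $y^+-p=\tau\omega+\Delta y$, subtracting \eqref{Hp} gives
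\[
\Delta H\le\ip{r^+}{\Delta y}+\tau\ip\omega{\Delta r}+\ip\omega{\Delta y}+\tfrac1{2\tau}\|\Delta y\|^2 .
\]

\emph{Step 4: combination.} Let $W=2\Delta H-\Delta\DRE+(1+\frac\lambda2)\gamma J$. Steps 2 and 3 give
\[
W\le-A+2\ip\omega{\Delta y}+\tfrac1\tau\|\Delta y\|^2+\tfrac\rho2D+\ip{\Delta y+2\tau\omega}{\Delta r}+\tfrac{\lambda-1}2\gamma\|\Delta r\|^2 .
\]
By Lemma~\ref{lem:env}(iii), \eqref{lip} and $\lambda<2$,
\[
2\ip\omega{\Delta y}\le0.404A,\qquad \tfrac1\tau\|\Delta y\|^2\le0.128A,\qquad \tfrac\rho2D\le0.002A .
\]
The same estimates and Young's inequality give
\[
\ip{\Delta y+2\tau\omega}{\Delta r}\le8.5(K+1)\gamma\|r\|\|\Delta r\|\le0.125A+144.5(K+1)^2\frac\gamma\lambda\|\Delta r\|^2 .
\]
Since $\frac{\lambda-1}2\le\frac1\lambda$, we conclude that
\[
W\le-0.341A+\frac{B\gamma}\lambda\|\Delta r\|^2 .
\]
Now multiply \eqref{res} by $B\gamma/(\lambda(2-\lambda))$ and use \eqref{step}:
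\[
\frac{B\gamma}{2-\lambda}J+\frac{B\gamma}\lambda\|\Delta r\|^2\le\frac{4.1B\gamma\rho}{2-\lambda}A\le0.205A .
\]
Adding the last two inequalities yields $\Delta\Phi=W+\frac{B\gamma}{2-\lambda}J\le-0.136A\le-A/8$.
\end{proof}

The first consequence needs no error bound.

\begin{theorem}[Subsequential convergence]\label{thm:sub}
Suppose the sum rule is stable on $\Omega$ with constants $K,L$, and that $\inf\varphi>-\infty$ or $\Omega$ is bounded. Let $\gamma$ satisfy \eqref{step}, and let \eqref{DR} generate a sequence with $x^k,y^k\in\Omega$ for all $k$. Then $m=\inf_\Omega e_{2\tau}\varphi$ is finite, and
\[
\sum_{k=0}^\infty\|r^k\|^2\le\frac{8(\Phi(z^0)-m)}{\lambda\gamma}.
\]
The sequences $\{x^k\}$ and $\{y^k\}$ have the same cluster points, and these are critical for $\varphi$.
\end{theorem}

\begin{proof}
The number $m$ is finite because $e_{2\tau}\varphi$ is continuous and is bounded below by $\inf\varphi$. Summing \eqref{descent} and using Lemma~\ref{lem:env}(ii) gives the estimate. Hence $r^k\to0$ and $x^k-y^k\to0$. By \eqref{S}, there are $q^k\in\partial\varphi(w^k)$ with $w^k-y^k\to0$ and $q^k\to0$. The claim follows because $\partial\varphi$ has closed graph.
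\end{proof}

If $\Omega=\R^d$, the condition on the iterates is void. If stability is known only on bounded sets, the next lemma keeps the iterates in a set that does not depend on $\gamma$.

\begin{lemma}\label{lem:bounded}
Suppose $f$ is finite-valued, $\varphi$ has bounded level sets, and the sum rule is stable on every bounded set. Fix $z^0\in\dom g$ and $\lambda\in(0,2)$. Then there is a bounded set $\Omega$ such that, for all sufficiently small $\gamma$, we have $x^k,y^k\in\Omega$ for all $k$.
\end{lemma}

\begin{proof}
Let $\alpha=\varphi(z^0)+1$, and let $\Omega$ be the set of points within distance $1$ of $\{\varphi\le\alpha\}$. Fix constants $K,L$ for $\Omega$. Note that $\inf\varphi$ is finite. If $\Phi(z)\le\alpha$, then Lemma~\ref{lem:env}(ii) gives
\[
\varphi(p)\le\alpha,\qquad\|y-p\|^2\le4\tau(\alpha-\inf\varphi),\qquad\|x-y\|^2\le\gamma(\alpha-\inf\varphi).
\]
So, for small $\gamma$, $\Phi(z)\le\alpha$ implies $x,y\in\Omega$. By Proposition~\ref{prop:descent} and induction, it remains to show that $\Phi(z^0)\le\alpha$ for small $\gamma$.

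Let $\gamma\downarrow0$ and fix $\hat u\in\partial f(z^0)$. Since $z^0=\prox_{\gamma f}(z^0+\gamma\hat u)$, Lemma~\ref{lem:prox} gives $\|u^0\|\le2\|\hat u\|$, and so $x^0\to z^0$. Comparing $y^0$ with $z^0$ in the second proximal subproblem, we have
\[
g(y^0)+\tfrac\gamma2\|v^0\|^2\le g(z^0)+2\gamma\|u^0\|^2,\qquad z^0-y^0=\gamma(2u^0+v^0).
\]
As $g$ has a quadratic minorant, $\gamma\|v^0\|^2$ stays bounded, and thus $y^0\to z^0$. Lower semicontinuity then gives $g(y^0)\to g(z^0)$ and $\gamma\|v^0\|^2\to0$. It follows that $\gamma\|r^0\|^2\to0$, $\|z^0-y^0\|^2/\gamma\to0$ and $\DRE(z^0)\to\varphi(z^0)$. The trial point $z^0$ in \eqref{H} gives $\limsup H(z^0)\le\varphi(z^0)$. Therefore $\limsup\Phi(z^0)\le\varphi(z^0)<\alpha$.
\end{proof}

\subsection{Rate of convergence}

We say that the \emph{primal-dual error bound} holds on $\Omega$ if there are $\ell,\varepsilon>0$ such that every tuple over $\Omega$ with residual at most $\varepsilon$ satisfies
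\begin{equation}\label{EB}
\dist\big((x,u),\KK\big)\le\ell\big(\|x-y\|+\|u+v\|\big).
\end{equation}
We say that the \emph{isocost surfaces are properly separated} on $\Omega$ if there is $\delta>0$ such that, for all critical points $x,x'$ of $\varphi$,
\begin{equation}\label{PS}
\dist(x,\Omega)\le\delta\ \text{ and }\ \|x-x'\|\le\delta\quad\Longrightarrow\quad\varphi(x)=\varphi(x').
\end{equation}

The following is our main result.

\begin{theorem}[Rate of convergence of nonsmooth DR splitting]\label{thm:rate}
Let $f,g:\R^d\to\R\cup\{+\infty\}$ be proper, lsc and $\rho$-weakly convex, with $\varphi=f+g$ proper. Let $\Omega\subseteq\R^d$, and suppose that $\inf\varphi>-\infty$ or $\Omega$ is bounded. Assume that the sum rule is stable on $\Omega$ with constants $K,L$, and that \eqref{EB} and \eqref{PS} hold on $\Omega$. Let $\lambda\in(0,2)$ and let $\gamma$ satisfy \eqref{step}. Then every sequence generated by \eqref{DR} with $x^k,y^k\in\Omega$ for all large $k$ has the following properties.
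\begin{itemize}
\item[(i)] $\{\Phi(z^k)\}$ converges $Q$-linearly to a critical value $\varphi^\star$ of $\varphi$. The sequences $\{\DRE(z^k)\}$ and $\{f(x^k)+g(y^k)\}$ converge $R$-linearly to $\varphi^\star$.
\item[(ii)] $\{x^k\}$ and $\{y^k\}$ converge $R$-linearly to a critical point $x^\star$ with $\varphi(x^\star)=\varphi^\star$. The sequence $\{z^k\}$ converges $R$-linearly to a point $z^\star$ with $x^\star=\prox_{\gamma f}(z^\star)$.
\end{itemize}
In particular, if $\Omega=\R^d$, these conclusions hold for every starting point.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:sub}, applied to a tail of the sequence, gives $r^k\to0$. So \eqref{EB} applies for large $k$, and provides $(\bar x^k,\bar u^k)\in\KK$ such that $\|x^k-\bar x^k\|$, $\|y^k-\bar x^k\|$ and $\|u^k-\bar u^k\|$ are at most a fixed multiple of $\|r^k\|$. Below, $k$ is large and the constants do not depend on $k$.

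Apply \eqref{subgrad} at $\bar x^k$, with $\bar u^k\in\partial f(\bar x^k)$ and $-\bar u^k\in\partial g(\bar x^k)$. From \eqref{DRE},
\begin{align*}
\DRE(z^k)&\ge\varphi(\bar x^k)-\gamma\ip{u^k-\bar u^k}{r^k}-\tfrac\rho2\big(\|x^k-\bar x^k\|^2+\|y^k-\bar x^k\|^2\big)\\
&\ge\varphi(\bar x^k)-C_1\|r^k\|^2 .
\end{align*}
The trial point $\bar x^k$ in \eqref{H} gives $H(z^k)\le\varphi(\bar x^k)+C_2\|r^k\|^2$. By Lemma~\ref{lem:env}(i), both $\DRE(z^k)$ and $H(z^k)$ therefore differ from $\varphi(\bar x^k)$ by $O(\|r^k\|^2)$. Hence there is $C\ge\lambda\gamma$ with
\begin{equation}\label{close}
|\DRE(z^k)-\varphi(\bar x^k)|\le C\|r^k\|^2,\qquad|\Phi(z^k)-\varphi(\bar x^k)|\le C\|r^k\|^2 .
\end{equation}

Since $z^{k+1}-z^k\to0$, we have $x^{k+1}-x^k\to0$ and $\bar x^{k+1}-\bar x^k\to0$. Also $\dist(\bar x^k,\Omega)\to0$. By \eqref{PS}, $\varphi(\bar x^k)$ is eventually equal to a constant $\varphi^\star$. By \eqref{close} and \eqref{descent}, the numbers $\phi_k=\Phi(z^k)-\varphi^\star$ decrease to $0$, and
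\[
0\le\phi_{k+1}\le\phi_k-\frac{\lambda\gamma}8\|r^k\|^2\le\Big(1-\frac{\lambda\gamma}{8C}\Big)\phi_k .
\]
This proves the $Q$-linear rate. It also gives $\|r^k\|^2\le8\phi_k/(\lambda\gamma)$, so $\|z^{k+1}-z^k\|=\lambda\gamma\|r^k\|$ is bounded by a geometric sequence with ratio less than one.

Thus $\{z^k\}$ converges $R$-linearly to some $z^\star$. By Lemma~\ref{lem:prox}, $\{x^k\}$ converges $R$-linearly to $x^\star=\prox_{\gamma f}(z^\star)$, and so does $y^k=x^k-\gamma r^k$. The point $x^\star$ is critical by Theorem~\ref{thm:sub}. Since $\bar x^k\to x^\star$, \eqref{PS} gives $\varphi(x^\star)=\varphi^\star$. Finally, \eqref{close} gives the rate for $\DRE(z^k)$. The rate for $f(x^k)+g(y^k)$ follows from \eqref{DRE}, because $\{u^k\}$ converges.
\end{proof}

\begin{remark}[The smooth case]
Every problem covered by \cite[Theorem 4.8]{A} satisfies the hypotheses of Theorem~\ref{thm:rate} on every bounded $\Omega$, with $K=0$, $L=L_f$, and $\rho$ a common modulus of weak convexity. Only \eqref{EB} needs checking. The error bound in \cite{A} states that, on each level set, $\dist(y,(\partial\varphi)^{-1}(0))$ is at most a multiple of $\|q\|$ for all small $q\in\partial\varphi(y)$. By \eqref{subgrad}, the points of $\Omega$ with a subgradient of norm at most $1$ lie in one level set. Now take $q=\nabla f(y)+v$. Its norm is at most $\|u+v\|+L_f\|x-y\|$, and $\KK$ is the graph of $\nabla f$ over the critical set, so \eqref{EB} follows.

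For smooth $f$, the range \eqref{step} is narrower than those in \cite{A,TP}. The gain of Theorem~\ref{thm:rate} is in the class of problems.
\end{remark}

\section{Applications and counterexamples}\label{s:applications}

\subsection{Lipschitz multipliers and generic problems}

We say that the \emph{multipliers are Lipschitz} if, on each bounded subset of $\KK$, there is a constant $c$ with $\|u-u'\|\le c\|x-x'\|$ for all pairs $(x,u)$, $(x',u')$ in that subset. This is the Lipschitz gradient condition, imposed only at solutions. Together with the error bound, it implies stability.

\begin{proposition}\label{prop:mult}
Suppose $f$ is finite-valued, \eqref{EB} holds on every bounded set, and the multipliers are Lipschitz. Then the sum rule is stable on every bounded set.
\end{proposition}

\begin{proof}
Let $\Omega$ be bounded, let $\Omega'$ be the set of points within distance $1$ of $\Omega$, and let $G$ bound the subgradients of $f$ on $\Omega'$. There is $C\ge1$ such that any two tuples over $\Omega'$, with residuals $\eta$ and $\eta'$, satisfy
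\begin{equation}\label{M}
\|u-u'\|\le C\big(\|x-x'\|+\eta+\eta'\big).
\end{equation}
Indeed, if $\eta,\eta'\le\varepsilon$, pass to the nearest points of $\KK$. They lie in a fixed bounded set, so \eqref{EB} and the Lipschitz property give \eqref{M}. Otherwise, use $\|u-u'\|\le2G$.

Set $N=1088(C+\rho)$ and $\Lambda=N\max\{1,6\rho,3G\}$. Take a tuple over $\Omega$, and write $b=x-y$ and $r=u+v$. If $b=0$, then $(w,q)=(y,r)$ satisfies \eqref{S}. Otherwise, define
\[
R=\|r\|+\Lambda\|b\|,\qquad t=\frac{N\|b\|}R,\qquad w=\prox_{t\varphi}(y+tr),\qquad h=\frac{y-w}t .
\]
Then $t\max\{1,6\rho,3G\}\le1$ and $q=r+h\in\partial\varphi(w)$. For any $\hat u\in\partial f(y)$ we have $y=\prox_{t\varphi}(y+t(\hat u+v))$. Lemma~\ref{lem:prox} gives $\|w-y\|\le\frac32t\|u-\hat u\|\le3Gt\le1$, so $w\in\Omega'$.

Write $q=u'+v'$ with $u'\in\partial f(w)$ and $v'\in\partial g(w)$. Inequality \eqref{M} for the tuple $(w,u',w,v')$ gives $\|u-u'\|\le2C(R+\|h\|)$. By \eqref{hypo},
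\[
\ip{u-u'}b-t\|h\|^2=\ip{u-u'}{x-w}+\ip{v-v'}{y-w}\ge-\rho\big(2\|b\|^2+3t^2\|h\|^2\big).
\]
Since $3\rho t\le\frac12$ and $\|b\|\le R$, it follows that $t\|h\|^2\le4(C+\rho)\|b\|(R+\|h\|)$. This means
\[
\|h\|^2\le\frac{R(R+\|h\|)}{272}.
\]
The function $s^2/(1+s)$ is increasing for $s\ge0$ and equals $1/272$ at $s=1/16$. Hence $\|h\|\le R/16$, and \eqref{S} holds with $K=N/16$ and $L=\Lambda/16$.
\end{proof}

Combining this with Theorem~\ref{thm:rate} and Lemma~\ref{lem:bounded} gives a statement that does not mention the sum rule.

\begin{corollary}\label{cor:mult}
Suppose $f$ is finite-valued, \eqref{EB} and \eqref{PS} hold on every bounded set, and the multipliers are Lipschitz. Fix $\lambda\in(0,2)$.
\begin{itemize}
\item[(i)] For each bounded $\Omega$ there is $\bar\gamma>0$ such that the conclusions of Theorem~\ref{thm:rate} hold for all $\gamma\le\bar\gamma$ and all sequences with $x^k,y^k\in\Omega$ for large $k$.
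\item[(ii)] If $\varphi$ has bounded level sets and $z^0\in\dom g$, these conclusions hold for the sequence started at $z^0$, for all sufficiently small $\gamma$.
\end{itemize}
\end{corollary}

We next show that the regularity hypotheses of Corollary~\ref{cor:mult} hold for almost every problem. Arguments of Sard type are a classical source of generic regularity. See \cite{DL} for convex and lower-$C^2$ functions, and \cite{DIL} for the same two perturbations in semialgebraic composite problems.

\begin{theorem}[Generic linear convergence]\label{thm:generic}
Let $f:\R^d\to\R$ and $g:\R^d\to\R\cup\{+\infty\}$ be any proper lsc weakly convex functions, and put $f_{a,b}(x)=f(x+b)+\ip ax$. For Lebesgue almost every $(a,b)\in\R^{2d}$, the pair $(f_{a,b},g)$ satisfies the hypotheses, and hence the conclusions, of Corollary~\ref{cor:mult}.
\end{theorem}

\begin{proof}
Fix $t>0$ with $t\rho<1$. By Lemma~\ref{lem:prox}, the map $(x,u,y,v)\mapsto P=(x+tu,y+tv)$ is a bi-Lipschitz bijection from the tuples of $(f,g)$ onto $\R^{2d}$. Define the Lipschitz map $F:\R^{2d}\to\R^{2d}$ by $F(P)=(-u-v,\,x-y)$.

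By Rademacher's theorem, $F$ is differentiable outside a null set, and the image of that set is null. By the area formula, the image of the set where the derivative is singular is also null; see \cite[Chapter 3]{EG}. Take $(a,b)$ outside these two images. At each $\bar P\in F^{-1}(a,b)$ the derivative exists and is invertible. So, for some $c>0$,
\begin{equation}\label{subreg}
\|P-\bar P\|\le c\,\|F(P)-(a,b)\|\qquad\text{for all $P$ near $\bar P$}.
\end{equation}
In particular, $F^{-1}(a,b)$ is closed and discrete.

The tuples of $(f_{a,b},g)$ are $(x-b,u+a,y,v)$, and their residual is at least $\|F(P)-(a,b)\|$. The points of $\KK$ correspond to $F^{-1}(a,b)$. As $f$ is finite-valued, the tuples over a bounded set with residual at most $1$ have $P$ in a compact set. This compact set contains finitely many solutions $\bar P$. Outside their neighborhoods in \eqref{subreg}, $\|F-(a,b)\|$ has a positive lower bound on it. Taking $\varepsilon\le1$ below that bound gives \eqref{EB}.

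The same argument shows that $\KK$ has finitely many points over each bounded set. The set of multipliers at a point is convex, so it has at most one element. Hence the multipliers are Lipschitz. Every critical point has a multiplier, so each bounded set contains finitely many critical points. This gives \eqref{PS}.
\end{proof}

The result extends to some constraints whose indicators are not weakly convex. For a closed set $S$ and $y\in S$, the proximal normal cone $N_S(y)$ consists of the vectors $v$ for which there is $c\ge0$ with $\ip v{y'-y}\le c\|y'-y\|^2$ for all $y'\in S$. We call $S$ \emph{uniformly prox-regular} if, for some $R>0$,
\begin{equation}\label{reach}
\ip v{y'-y}\le\frac{\|v\|}{2R}\|y'-y\|^2\qquad\text{for all }y,y'\in S,\ v\in N_S(y).
\end{equation}
Sets of positive reach, and in particular compact $C^2$ submanifolds, have this property \cite[Section 4]{F}.

\begin{corollary}[Nonconvex constraints]\label{cor:manifold}
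Let $f:\R^d\to\R$ be Lipschitz and weakly convex, and let $S$ be nonempty, compact and uniformly prox-regular. For almost every $(a,b)$ and every $\lambda\in(0,2)$, there is $\bar\gamma>0$ with the following property. For all $\gamma\le\bar\gamma$ and all $z^0\in\R^d$, every sequence generated by \eqref{DR} for $(f_{a,b},\delta_S)$ converges $R$-linearly. The common limit $x^\star\in S$ of $\{x^k\}$ and $\{y^k\}$ satisfies $0\in\partial f_{a,b}(x^\star)+N_S(x^\star)$.
\end{corollary}

\begin{proof}
For each positive integer $m$, define
\[
g_m(y')=\sup\Big\{\ip v{y'-y}-\frac m{2R}\|y'-y\|^2:\ y\in S,\ v\in N_S(y),\ \|v\|\le m\Big\}.
\]
This function is finite and $(m/R)$-weakly convex, and it vanishes on $S$ by \eqref{reach}. Hence $v\in\partial g_m(y)$ for each pair $(y,v)$ in the supremum. Take $(a,b)$ outside the union of the null sets given by Theorem~\ref{thm:generic} for the pairs $(f,g_m)$. Let $G$ be a Lipschitz constant of $f_{a,b}$, and fix $m>4G/(1-|1-\lambda|)$.

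Consider a DR sequence for $(f_{a,b},\delta_S)$, and define $u^k,v^k$ by the formulas of Section~\ref{s:envelope}. Then $\|u^k\|\le G$, $v^k\in N_S(y^k)$, and
\[
2x^{k+1}-z^{k+1}-y^k=\gamma\big((1-\lambda)v^k+(2-\lambda)u^k-2u^{k+1}\big).
\]
Since $y^{k+1}$ is a point of $S$ nearest to $2x^{k+1}-z^{k+1}$, we get $\|v^{k+1}\|\le|1-\lambda|\,\|v^k\|+4G$. So $\|v^k\|\le m$ for all large $k$.

If $\gamma m<R$, Lemma~\ref{lem:prox} shows that a tail of the sequence is a DR sequence for $(f_{a,b},g_m)$. If also $\gamma(G+m)\le1$, its points $x^k,y^k$ lie within distance $1$ of $S$. Corollary~\ref{cor:mult}(i) now gives $\bar\gamma$ and the linear rates. Finally, $u^k\to u^\star\in\partial f_{a,b}(x^\star)$ and $v^k\to-u^\star$. Passing to the limit in \eqref{reach} gives $-u^\star\in N_S(x^\star)$.
\end{proof}

\subsection{Sharpness of the assumptions}

The first example shows that the second term in \eqref{step} is optimal up to an absolute factor, simultaneously in $\lambda$, $\rho$ and $K\ge2$.

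\begin{example}[The stepsize]\label{ex:step}
Let $\rho>0$ and $K\ge2$. In $\R^2$, let $X$ be the line spanned by $(\cos\theta,\sin\theta)$, where $\sin\theta=1/K$, and let $Y$ be the first coordinate axis. Take $f=\delta_X-\frac\rho2\|\cdot\|^2$ and $g=\delta_Y$, so that $\varphi=\delta_{\{0\}}$.

We have $\|y\|\le K\|x-y\|$ for $x\in X$ and $y\in Y$. So \eqref{S} holds on $\R^2$ with $w=0$, $q=u+v$ and $L=0$. The tuples form a vector space on which $(x,u,y,v)\mapsto(x-y,u+v)$ is injective, so \eqref{EB} holds. Condition \eqref{PS} is trivial.

For $\gamma\rho<1$ and $\beta=1/(1-\gamma\rho)$, the iteration is $z^{k+1}=Tz^k$ with
\[
T=\begin{pmatrix}1-\lambda+\lambda\beta\cos^2\theta&\lambda\beta\sin\theta\cos\theta\\-\lambda\beta\sin\theta\cos\theta&1-\lambda\beta\sin^2\theta\end{pmatrix}.
\]
Its determinant is $1-\lambda+\lambda\beta(1-(2-\lambda)K^{-2})$, and its trace is $2-\lambda+\lambda\beta(1-2K^{-2})$. For
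\[
\gamma=\frac{2-\lambda}{\rho K^2},
\]
the determinant is $1$ and the trace lies in $(0,2)$. Thus $T$ is similar to a nontrivial rotation, and every nonzero orbit is bounded and fails to converge.
\end{example}

The second example shows that, without smoothness, the error bound must involve the multipliers.

\begin{example}[The error bound]\label{ex:primal}
On $\R$, take $f(x)=\frac34|x|^{4/3}$ and $g=\delta_{\{0\}}$. The sum rule is stable with $K=L=0$, and $\varphi=\delta_{\{0\}}$ satisfies \eqref{PS} and the error bound of \cite{A}. Here $x=u^3$, $z=u^3+\gamma u$ and $z^+=z-\lambda u^3$. For small $z^0>0$, we get $z^k\downarrow0$ and $z^{k+1}/z^k\to1$, so the convergence is not linear. Moreover, $\DRE(z)=-u^4/4+u^6/(2\gamma)$ increases along these iterates.
\end{example}

The last example shows that stability cannot be deleted from Theorem~\ref{thm:rate}, however small the stepsize. It also shows that the condition on the multipliers cannot be deleted from Corollary~\ref{cor:mult}(i).

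\begin{example}[The sum rule]\label{ex:cycle}
Identify $\R^6$ with $\C^3$, with coordinates $(s,t,\xi)$. Let
\[
f(s,t,\xi)=3\big|\xi+\tfrac12s^2\big|-\tfrac12|s|^2+\re(s\bar t),\qquad g=\delta_{\{\xi=0\}} .
\]
The first term of $f$ is the maximum of $\re\big(\bar w(\xi+s^2/2)\big)$ over $|w|\le3$. Hence $f$ is $5$-weakly convex, and its subgradients are
\[
u=(w\bar s-s+t,\ s,\ w),
\]
where $w$ attains that maximum. Subgradients of $g$ have zero first and second components. So the origin is the only critical point, and $\KK=\{(0,(0,0,w)):|w|\le3\}$. For any tuple with $x=(s,t,\xi)$ we have $|s|\le\|u+v\|$, $|t|\le5\|u+v\|$ and $|\xi|\le\|x-y\|$. Thus \eqref{EB} holds on the whole space with $\ell=8$, and so does \eqref{PS}.

Fix $\lambda\in(0,2)$. For each small $\gamma$ we construct a bounded orbit that does not converge. For $\beta\in[1,3]$, define complex numbers $\sigma,w,\zeta,\eta$ by
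\[
\frac1\sigma=-\Big(1-\frac\lambda2\Big)\gamma-i\beta,\qquad w=1+\sigma-\frac1\sigma,\qquad\zeta=1-\frac{\lambda\gamma\sigma}{1+\gamma\sigma},\qquad\eta=\frac{\gamma(1-\zeta^2)}{\lambda-1+\zeta^2}.
\]
Then $\zeta=(-\lambda\gamma/2-i\beta)/(\lambda\gamma/2-i\beta)$, so $|\zeta|=1$ and $\zeta\ne1$. As $\gamma\downarrow0$, uniformly in $\beta$,
\[
w=1+i(\beta+\beta^{-1})+O(\gamma),\qquad\eta=2i\gamma^2/\beta+O(\gamma^3).
\]
For small $\gamma$ we have $|w|<3$ at $\beta=1$ and $|w|>3$ at $\beta=3$. Choose $\beta$ with $|w|=3$. Define $s>0$ by $s^2=18\im\eta/\im w$, and set $x=(s,s/\sigma,\eta w)$. Then
\[
\eta w+\tfrac12s^2=\nu w,\qquad\text{where }\ \nu=\re\eta+\frac{\im\eta\,\re w}{\im w},
\]
and $\nu>0$ for small $\gamma$. So $w$ attains the maximum at $x$, and $u=(\sigma x_1,\sigma x_2,w)\in\partial f(x)$.

Put $z^0=x+\gamma u$. Then $x^0=x$, and one step of \eqref{DR} gives
\[
z^1=z^0-\lambda(\gamma\sigma x_1,\gamma\sigma x_2,\eta w)=(\zeta z^0_1,\zeta z^0_2,\zeta^2z^0_3),
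\]
by the definitions of $\zeta$ and $\eta$. Both $f$ and $g$ are invariant under the isometry $U=\operatorname{diag}(\zeta,\zeta,\zeta^2)$, so $z^k=U^kz^0$ for all $k$. For small $\gamma$ all the iterates lie in the unit ball, while $\|z^{k+1}-z^k\|$ is a positive constant.
\end{example}

\section{Concluding remarks}\label{s:final}

We showed that the linear convergence of DR splitting for weakly convex problems does not depend on the differentiability of either term. Stability of the sum rule is enough to make the reflected envelope decrease, and an error bound with separated isocost surfaces then yields the rates. These properties hold for almost every perturbation of a weakly convex problem with one finite-valued term.

Two questions remain. There is a constant-factor gap between \eqref{step} and Example~\ref{ex:step}, and the exact threshold is not known. Also, the admissible stepsize in Theorem~\ref{thm:generic} depends on the instance, so a rule that finds it without knowledge of $K$ would be useful.

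\end{document}
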